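\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{How many replica groups do rare samples need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rizzo's replica trick for rare samples uses two groups of replicas, and in the fully connected random-field Ising model it was evaluated with one order parameter per group. We determine how far this ansatz must be enlarged to give the generating function of the thermally averaged magnetization. For any field distribution with a density, the exact result is obtained by splitting finitely many blocks off one group. No block is needed at temperatures $T\ge1$. As $T\to0$, the least number of blocks that works for all densities and all tilts is $e^{1/T}$ up to constant factors; the examples attaining this order depend on $T$. For an explicit family of $T$-independent symmetric densities, whose typical samples are paramagnetic at all temperatures, and for any sufficiently large fixed tilt, the exact saddle point has asymptotically $(\ell/2\pi T)^2$ blocks, with an explicit $\ell>0$. The proofs do not use continuation in the number of replicas.
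\end{abstract}

\maketitle

In a large disordered system the thermal average of an observable is usually the same in almost all samples, and the samples where it takes another value are exponentially rare. Rizzo \cite{Rizzo} showed that they can be selected by placing $M$ and $-M$ replicas in opposite infinitesimal fields. His identity is exact at finite size, but its evaluation in the thermodynamic limit requires an ansatz. He used the two-group ansatz of Bray and Moore \cite{BM}, in which the replicas of each group are equivalent, and he pointed out that this symmetry should be broken in part of the phase diagram of the Sherrington-Kirkpatrick model. His other example, the fully connected random-field Ising model (RFIM), gives no obvious reason to break it. Its typical samples are described by one mean-field equation \cite{SP}, and their thermal large deviations are known \cite{LMT}. Even on a lattice the Gaussian RFIM has no replica symmetry breaking in typical samples \cite{Chatterjee}. On the other hand, saddle points in which a replica vector takes several values were used for random-field problems by Dotsenko and M\'ezard \cite{DM}, and in spherical spin glasses the large deviations of the ground-state energy can break replica symmetry when its typical value does not \cite{LFL}.

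In this paper we prove that no fixed number of groups is enough for the fully connected RFIM, and we count how many are needed. The exact generating function is obtained by splitting $k$ blocks off the second group, each attached to a phase that coexists with the selected one in the rare samples. In the worst case $k$ is of order $e^{1/T}$, with matching upper and lower bounds. Tuning is not necessary for $k$ to diverge: for a fixed family of field distributions and a large fixed tilt, $k$ grows like $T^{-2}$, and we find the constant and the limiting density of the blocks.

The closest counting problems come from information theory. The optimal input of a Gaussian channel with amplitude bound $A$ is discrete \cite{Smith}. Its atoms were bounded through Jensen's formula and sign counting \cite{DYPS}, and the largest number of modes of a Gaussian mixture with bounded means is of order $A^2$ \cite{KK}. Abbott and Machta predicted of order $A^{4/3}$ atoms, with a density that grows away from the ends of the interval \cite{AM}; recent rigorous work on this law includes \cite{FBD,Heat}. Their picture motivated our last result, and local flatness is converted into a lower count in \cite{FBD}, as it is below. Our variational problem and kernel are different, and we use none of these results.

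We first derive the exact formula, and then apply it (i) to the worst case and (ii) to a fixed distribution. The Hamiltonian and the generating function are
\beq
H=-\frac1{2N}\Big(\sum_is_i\Big)^2+\sum_iy_is_i,\qquad
S(\lambda)=\lim_{N\to\infty}\frac1N\ln\overline{\exp\Big[\lambda\sum_i\langle s_i\rangle\Big]} .
\eeq
Here $s_i=\pm1$, the brackets denote the thermal average at $T=1/\beta$, and the overline averages over the reversed fields $y_i=-h_i$, which are independent with density $p$. We take $\lambda>0$, since spin reversal exchanges the two signs.

The replicated action of \cite{Rizzo} is $-\frac\beta2\sum_am_a^2+\ln\int p\prod_a\cosh[\beta(m_a-y)\pm\lambda/2M]\,dy$, where the sign is that of the group. Put $\Delta=(\zeta-\lambda)/2\beta M$ and give the first group the value $m+\Delta$. In the second group, give $k$ blocks of sizes $-n_j$ the values $x_j$, and give the rest the value $m-\Delta$. As $M\to\infty$ the action becomes
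\begin{align}
\cA&=(\lambda-\zeta)m-\frac\beta2\sum_{j=1}^kn_j(m^2-x_j^2)+\ln\int p\,e^{g}\,dy,\label{action}\\
g(y)&=\zeta\tanh\beta(m-y)+\sum_{j=1}^kn_j\ln\frac{\cosh\beta(m-y)}{\cosh\beta(x_j-y)} .\label{g}
\end{align}
From now on this is a definition. Let $S_k(\lambda)=\sup_{|m|\le1}\inf\cA$, where the infimum is over $\zeta\ge0$, $n_j\ge0$ and $-1\le x_j<m$. In $S_\infty$ the infimum is also over $k$. The case $k=0$ is Rizzo's action, with $\zeta=\lambda+\beta z$ in his notation.

For a probability measure $\nu$, let $D(\nu|p)$ be its relative entropy with respect to $p$, and let
\beq
f_\nu(x)=T\int\ln\frac{\cosh\beta(x-y)}{\cosh\beta y}\,\nu(dy)-\frac{x^2}2 .
\eeq
The mean-field equation is $f_\nu'=0$. Its solutions lie in $(-1,1)$, and by analyticity they are finitely many. We call the global maximum points of $f_\nu$ its \emph{phases}, and write $m_-(\nu)$ and $m_+(\nu)$ for the smallest and the largest.

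\medskip\noindent{\bf Theorem 1.} {\it For every density $p$ and all $T,\lambda>0$,
\beq
S(\lambda)=\max_\nu\,[\lambda m_+(\nu)-D(\nu|p)]=S_\infty(\lambda).\label{exact}
\eeq
Every maximizer $\rho$ has the form $\rho\propto pe^g$ with $m=m_+(\rho)$, for a unique finite set of points $x_j<m$ and weights $n_j>0$. Each $x_j$ is a phase of $\rho$. If $k(\rho)$ is their number, then $S_k>S$ for $k<k(\rho)$. For $T\ge1$ one has $S_0=S$.}\medskip

We call the maximizers \emph{dominant profiles}. To prove the theorem, let $\nu_N$ be the empirical law of the $y_i$. By the Hubbard-Stratonovich transformation, $N^{-1}\sum_i\langle s_i\rangle$ is the mean of $x$ under the weight $e^{\beta Nf_{\nu_N}(x)}dx$. The function $f_\nu$ is weakly continuous in $\nu$, locally uniformly in $x$, and $f_\nu\le|x|-x^2/2$. Hence this mean lies in $[m_-(\nu)-\epsilon,m_+(\nu)+\epsilon]$ when $N$ is large and $\nu_N$ is in a small neighborhood of $\nu$. Sanov's theorem \cite{DZ} then bounds the upper limit defining $S$ by $\max[\lambda m_+-D]$ and the lower limit by $\sup[\lambda m_--D]$. The maximum exists because $m_+$ is upper semicontinuous and $D$ has compact level sets.

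The two bounds coincide. If $D(\nu|p)<\infty$, let $\hat\nu$ be $\nu$ conditioned on its lower half, and let $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\hat\nu$. Then $f_{\nu_\epsilon}-f_\nu$ is strictly increasing, so $m_-(\nu_\epsilon)\ge m_+(\nu)$. By convexity $D(\nu_\epsilon|p)\le D(\nu|p)+O(\epsilon)$. This proves the first equality in (\ref{exact}).

Now fix $m$, and for $x\in[-1,m]$ define
\beq
q_x(y)=\frac1{m-x}\int_x^m[\tanh\beta(t-y)-t]\,dt,\qquad q_m(y)=\tanh\beta(m-y)-m .
\eeq
Its average is $\nu(q_x)=[f_\nu(m)-f_\nu(x)]/(m-x)$. Let $J(m)$ be the minimum of $D(\nu|p)$ under the constraints $\nu(q_x)\ge0$ for all $x$. They imply $m_+(\nu)\ge m$, and they hold when $m=m_+(\nu)$. Thus $S=\max_m[\lambda m-J(m)]$. For a finite positive measure $\sigma$ on $[-1,m]$ put
\beq
\cA(m,\sigma)=\lambda m+\ln\int p\,e^{\int q_x\sigma(dx)}dy,\qquad \rho_\sigma\propto p\,e^{\int q_x\sigma(dx)} .
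\eeq
The choice $\sigma=\zeta\delta_m+\sum_j\beta n_j(m-x_j)\delta_{x_j}$ gives (\ref{action}) and $\rho_\sigma\propto pe^g$.

We claim that $\inf_\sigma\cA(m,\sigma)=\lambda m-J(m)$. Each $q_x$ is strictly decreasing in $y$. If some $q_x$ is negative $p$-almost everywhere, both sides are $-\infty$. Otherwise $p$ conditioned on a small lower tail satisfies all the constraints strictly. We can then use Lagrange duality \cite{Luenberger}: if a convex problem has a finite infimum, and its affine constraint with values in $C[-1,m]$ can be satisfied strictly, then the infimum equals the maximum over $\sigma\ge0$ of the unconstrained infimum of the Lagrangian. By the Gibbs variational principle the latter infimum is $\lambda m-\cA(m,\sigma)$, and the claim follows.

If $\nu$ attains $J(m)<\infty$, then for every $\sigma$
\beq
\cA(m,\sigma)-[\lambda m-J(m)]=D(\nu|\rho_\sigma)+\int\nu(q_x)\,\sigma(dx).\label{gap}
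\eeq
Both terms vanish for an optimal $\sigma$. Hence $\nu=\rho_\sigma$, and apart from $m$ the measure $\sigma$ charges only points where $f_\nu$ attains its maximum over $[-1,m]$. Since $f_\nu'(-1)>0$, these points solve the mean-field equation. So $\sigma$ has finite support, and $S=S_\infty$.

A dominant profile attains $J(m)$ at $m=m_+(\rho)$, so it has the stated form. By analyticity it determines $g'$, which has residue $-n_j$ at $x_j+i\pi T/2$. This gives uniqueness. The Gibbs principle also gives
\beq
\cA(m,\sigma)\ge\lambda m-D(\nu|p)+\|\sigma\|\min_x\nu(q_x)\quad\text{for every }\nu.\label{coercive}
\eeq
With a strictly feasible $\nu$, this shows that $\cA$ attains its infimum on the weakly closed set of measures with at most $k$ atoms besides $m$. By (\ref{gap}) that infimum exceeds $S$ if $k<k(\rho)$. Finally, for $T\ge1$ every $f_\nu$ is concave. The constraint at $x=m$ then implies the others, and duality for this one constraint gives $S_0=S$. This proves Theorem 1.

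The proof shows what the extra blocks do. The parameter $\zeta$ enforces the mean-field equation at $m$, whether or not this solution is the equilibrium one. The blocks prevent solutions of lower magnetization from taking over.

\medskip
Our first application is the worst case. Below we write $\tau=\pi T/2$ and $F^+(y)=F(y+i\tau)$.

\medskip\noindent{\bf Theorem 2.} {\it There are absolute constants $c,C,T_0>0$ with the following properties. If $k\ge Ce^{1/T}$, then $S_k=S$ for every density $p$ and every $\lambda>0$. For each $T<T_0$ there are a density $p$ and a $\lambda>0$, both depending on $T$, such that $S_k>S$ for all $k\le ce^{1/T}$.}\medskip

For the first statement it suffices, by the argument following (\ref{gap}), to show that the mean-field equation has at most $Ce^\beta$ solutions for any $\nu$. On the strip $|\im z|<\tau$ write
\beq
-f_\nu'(z)=z-1+U(z),\qquad U(z)=\int\frac{2\,\nu(dy)}{1+e^{2\beta(z-y)}} .
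\eeq
The function $U$ omits $(-\infty,0]$, so $|U|^{1/4}\le\sqrt2\re U^{1/4}$. Also $|z-1|^{1/4}\le CT^{1/4}\re\cosh[\beta(z-1)/2]$. At $z_0=1+T$ we have $|f_\nu'(z_0)|=T+U(z_0)$. Thus $|f_\nu'|^{1/4}$ has a harmonic majorant whose value at $z_0$ is at most $C|f_\nu'(z_0)|^{1/4}$. Jensen's formula in the disc variable $\tanh[\beta(z-z_0)/2]$ gives $\sum_x\ln\coth[\beta(z_0-x)/2]\le C$, where the sum runs over the solutions. Each solution in $[0,1]$ contributes at least $2e^{-\beta-1}$. Those in $[-1,0]$ are counted by reflection.

For the second statement we first construct a profile with many phases. Define $\Psi$ on $|\im t|<\pi$ by
\beq
\Psi'(t)=2\ln\frac{1+\sqrt{1+4e^t}}2,\qquad\Psi(-\infty)=0 .
\eeq
We have $\Psi'=O(e^t)$ at $-\infty$ and $\Psi'=t+e^{-t/2}+O(e^{-t})$ at $+\infty$, and $0<\im\Psi'<\pi/2$ on the line $\im t=\pi/2$. The even function $\phi_0(z)=T^2[\Psi(\beta(z-1))+\Psi(-\beta(z+1))]$ is positive on the real axis. With $t=\beta(|y|-1)$ and $T$ small, it satisfies
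\beq
\tau-\im\phi_0'(y+i\tau)\ge cT\min(1,e^{-t/2}),\qquad
\beta|\phi_0^+(y)|+|\phi_0'(y+i\tau)|\le CT\min(e^t,1+t^2).\label{phi0}
\eeq
Choose $x_1<\dots<x_{k+1}=m$ in $[-T,T]$, with $k+1=\lfloor\epsilon e^\beta\rfloor$, and set
\beq
\phi=\phi_0B^2,\qquad B(z)=\prod_{j=1}^{k+1}\tanh\frac{\beta(z-x_j)}2 .
\eeq
On the line $\im z=\tau$ each factor of $B$ has modulus one. There $|B'|\le\sum_j\beta/\cosh\beta(y-x_j)\le C\epsilon\beta e^{-t}$, and integrating from infinity gives $|B^2-1|\le C\epsilon e^{-t}$. By (\ref{phi0}), $|\phi'-\phi_0'|\le C\epsilon T\min(1,e^{-t/2})$ on that line. For a small absolute constant $\epsilon$, the function $\rho(y)=[\tau-\im\phi'(y+i\tau)]/2\tau$ is therefore positive.

The function $z-\phi'(z)$ tends exponentially fast to $\pm1$ at the two ends of the strip. Integrating it around the strip gives $\int\rho=1$. Integrating it against $\beta\coth\beta(z-x)$ gives $x-\phi'(x)=\int\tanh\beta(x-y)\rho(y)\,dy$. Hence $f_\rho=\mathrm{const}-\phi$. The phases of $\rho$ are exactly $x_1,\dots,x_k,m$, and $\phi''(m)>0$.

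We now make $\rho$ dominant. Take $\zeta=\beta n_j=\alpha>0$ in (\ref{g}), and put $p\propto\rho e^{-g}$ and $\lambda=\alpha\phi''(m)$. For any $\nu$, with $m'=m_+(\nu)$,
\begin{gather}
[\lambda m-D(\rho|p)]-[\lambda m'-D(\nu|p)]=D(\nu|\rho)+\alpha X(\nu),\label{inverse}\\
X(\nu)=f_\nu'(m)-\phi''(m)(m'-m)+\sum_{j\le k}[f_\nu(m)-f_\nu(x_j)].\nonumber
\end{gather}
Let $\delta$ be the total variation distance between $\nu$ and $\rho$. We claim that $X\ge-C_\rho\delta^2$, with $C_\rho$ independent of $\nu$ and $\alpha$. Since $X$ is bounded, only small $\delta$ matters. Then $f_\nu-f_\rho=O(\delta)$ in $C^3[-1,1]$, so $m'$ is close to a phase of $\rho$. If this phase is $x_j<m$, then $X=\phi''(m)(m-x_j)+o(1)>0$. If it is $m$, the equation $f_\nu'(m')=0$ gives $m'-m=O(\delta)$ and $f_\nu'(m)-\phi''(m)(m'-m)=O(\delta^2)$. Moreover $f_\nu(m)-f_\nu(x_j)\ge f_\nu(m)-f_\nu(m')=-O(\delta^2)$. This proves the claim.

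By Pinsker's inequality, (\ref{inverse}) is positive for all $\nu\ne\rho$ once $\alpha$ is small. Thus $\rho$ is the only dominant profile, and $k(\rho)=\lfloor\epsilon e^\beta\rfloor-1$. Theorem 1 completes the proof of Theorem 2.

\medskip
Our second application involves no tuning. Let
\beq
p(y)\propto e^{\kappa y^2/2}\ \text{ on }[-a,a],\qquad\kappa>0,\quad a>1,\quad P(1)<2p(1),\label{family}
\eeq
where $P$ is the distribution function of $p$. An example is $\kappa=2$, $a=5/4$. Typical samples are paramagnetic at every temperature. Indeed $f_p'=K*(2P-1-x)$ with $K(x)=\beta/(2\cosh^2\beta x)$. The function $2P(x)-1-x$ is odd and negative for $x>0$, and convolution with $K$ preserves both properties.

The function $P(x)-(1+x)p(x)$ is positive at $-1$, increases on $(-1,0)$ and decreases on $(0,1)$. By (\ref{family}) it has exactly one zero $b$ in $(-1,1)$, and $b>0$. In the example $b\simeq0.79$. For $b\le m<1$ let $r(m)=(1-m)p(m)/[1-P(m)]$. Then $0<r<1$, and $r$ decreases strictly to zero near $m=1$. For large $\lambda$ the equation
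\beq
r(m_*)-1-\ln r(m_*)=2\lambda
\eeq
therefore has exactly one solution in $(b,1)$. Put $\ell=m_*-b$ and $d(x)=\min(|x-b|,|x-m_*|)$.

\medskip\noindent{\bf Theorem 3.} {\it Fix $p$ as in (\ref{family}) and a sufficiently large $\lambda$. For each $T$ let $\rho$ be any dominant profile. As $T\to0$, the measure $T^2\sum_j\delta_{x_j}$ converges weakly to the measure with density $d(x)/\pi^2$ on $[b,m_*]$. In particular
\beq
k(\rho)=(1+o(1))\Big(\frac\ell{2\pi T}\Big)^2 .\label{law}
\eeq
The number of phases of $\rho$ has the same asymptotics. There is also $c>0$ such that $\liminf_{T\to0}(S_k-S)\ge c\,(k+1)^{-4}$ for every fixed $k\ge0$.}\medskip

Let $m=m_+(\rho)$ and $\phi=f_\rho(m)-f_\rho\ge0$. The $x_j$ are double zeros of $\phi$. We will show that $\phi$ has amplitude about $e^{-2\beta d(x)}$ and that this amplitude fixes the density of its zeros. Throughout, $T$ is small and $I,I_1,I_2$ are fixed compact intervals in $(b,m_*)$. Constants are independent of $T$, and $O(T^\infty)$ means $O(T^n)$ for every $n$.

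\emph{The first step} is a comparison with zero temperature. Define $f^0_\nu$ as $f_\nu$, with $T\ln\cosh\beta x$ replaced by $|x|$, so that $|f_\nu-f^0_\nu|\le T$. For $b\le x<1$ consider the probability density
\beq
\rho^x(y)=\frac12\times\begin{cases}p(y)/p(b),&y<b,\\ 1,&b\le y\le x,\\ r(x)\,p(y)/p(x),&y>x.\end{cases}
\eeq
The derivative of $f^0_{\rho^x}$ vanishes on $[b,x]$. It is positive on $[-1,b)$, because $P(y)/(1+y)$ decreases there to $p(b)$. The cost $J_0(x)=D(\rho^x|p)$ is bounded and satisfies $2J_0'=r-1-\ln r$. So $m_*$ is the unique maximum point of $\lambda x-J_0(x)$ on $[b,1]$. Call the maximum $S^*$.

Let $\nu_1$ be $p$ conditioned on $y<-(1+a)/2$. For $\nu=(1-\sqrt T)\rho^{m_*}+\sqrt T\nu_1$, the slope of $f_\nu^0$ is at least $\sqrt T(1-m_*)$ on $[-1,m_*]$. Hence $m_+(\nu)\ge m_*-C\sqrt T$ and $S\ge S^*-C\sqrt T$. Since $\lambda m\ge S$ and $S^*\ge\lambda-J_0(1)$, for large $\lambda$ we have $\tilde m:=m-\sqrt T>b$.

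Up to an additive constant,
\[
\ln\frac{\rho^{\tilde m}(y)}{p(y)}=\zeta_0\operatorname{sgn}(\tilde m-y)+\int(|\tilde m-y|-|x-y|)\,\mu(dx),
\]
where $\mu=\frac\kappa2(b\,\delta_b+dx)$ on $[b,\tilde m]$ and $0<\zeta_0=-\frac12\ln r(\tilde m)\le C\ln\beta$. Therefore
\beq
D(\rho|p)=D(\rho|\rho^{\tilde m})+J_0(\tilde m)+\zeta_0\,(f^0_\rho)'(\tilde m)+\int[f^0_\rho(\tilde m)-f^0_\rho(x)]\,\mu(dx).
\eeq
Both $f_\rho$ and $f^0_\rho$ have second derivative at least $-1$. This gives $f^0_\rho(\tilde m)\ge\max f^0_\rho-3T$ and then, by comparison with the point $\tilde m-\sqrt T$, $(f^0_\rho)'(\tilde m)\ge-4\sqrt T$. It follows that
\[
S^*-[\lambda\tilde m-J_0(\tilde m)]+D(\rho|\rho^{\tilde m})\le C\sqrt T\ln\beta .
\]
With Pinsker's inequality we obtain
\beq
m\to m_*,\qquad\|\rho-\rho^{\tilde m}\|_1\le T^{1/5},\qquad\phi\le CT^{1/5}\ \text{ on }[b,m],\label{apriori}
\eeq
and all phases lie in $[b-o(1),m]$. Write $\rho=\rho_\sigma$ with $\sigma$ optimal. Since $\nu_1(q_x)\ge(1-m_*)/2$, the bound (\ref{coercive}) gives $\|\sigma\|\le C$. In particular $u=\ln2\rho$ is uniformly bounded on $[-a,a]$. We put $v=2\rho-1$ on the whole line.

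\emph{The second step} is to continue $\phi$ to complex arguments. Let $\tau'=(1-T)\tau$. The functions $q_x(z)$ are uniformly bounded for $\re z\in I$, $|\im z|\le\tau'$. Indeed, for $x$ near $m$ the integrand is bounded, and otherwise we use $|\tanh\beta(t-z)|\le C+CT/(|t-\re z|+T^2)$. So $u$ and $\rho$ extend boundedly to this region. In the formula $\phi'(z)=z-\int\tanh\beta(z-y)\rho(y)\,dy$ we can then move the contour to height $\im z/2$ over an interval slightly larger than $I$. This gives $|\phi'|\le C\beta$, and hence
\beq
|\phi(z)|\le C\quad\text{for }\re z\in I,\ |\im z|\le2\tau'.\label{wide}
\eeq
Fix $a'\in(1,a)$. The $q_x$ are bounded on the whole strip $|\im z|\le3\tau/4$, so in the same way $\phi$ and $\phi'$ are holomorphic and bounded for $|\re z|\le a'$, $|\im z|\le3\tau/2$. The pole of $\tanh$ gives
\beq
\im\phi'(y+i\tau)=-\tau v(y),\qquad|y|\le a'.\label{jump}
\eeq

Suppose that $\phi\le A$ on the real points within $10\,T\ln\beta$ of $x\in I$, where $A\ge e^{-C\beta}$. Then
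\beq
|\phi^{(j)}(x+i\eta)|\le\beta^CA^{1-\eta/2\tau},\qquad0\le\eta\le3\tau/2,\quad j\le2.\label{interp}
\eeq
For $A\ge1$ this follows from (\ref{wide}). For $A<1$, apply the maximum principle to $\ln|\phi|$ on the rectangle of height $2\tau'$ over those points. Seen from near its middle, the vertical sides have harmonic measure $O(T)$. Then use Cauchy's estimate on discs of radius $T^2$. By (\ref{jump}), we also get $|v(x)|+|u'(x)|\le\beta^C\sqrt A$.

The function $u'=\kappa y+g'$ continues meromorphically, and we set
\beq
W(z)=-u'(z-i\tau)=-\kappa(z-i\tau)-\frac{\beta\zeta}{\sinh^2\beta(z-m)}+\beta\sum_jn_j[\coth\beta(z-x_j)-\coth\beta(z-m)].\label{W}
\eeq
On the real axis $\im W=\kappa\tau$, while $W^+=-u'$ is real. Let $F$ be holomorphic on the rectangle $I+i[0,\tau]$, real on $I$, and zero at the $x_j\in I$. The imaginary part of Cauchy's theorem for $FW$ reads
\beq
\kappa\tau\int_IF\,dx=-\int_Iu'\,\im F^+\,dy+O\Big(\sup_{\rm ends}|F|\Big),\label{quad}
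\eeq
where the supremum is over zones of fixed width at the two ends of the rectangle. To bound the vertical sides, note that $\|\sigma\|\le C$ bounds both $u'$ on $I$ and the area integral of $|W|$ over the rectangle. We can therefore place the sides within these zones so that $\int|W|\,d\eta\le C$ along them.

We will use weights $w$ obtained by convolving a fixed smooth cutoff function with a Gaussian of variance $T^2$. They are entire and positive on the real axis. On $|\im z|\le\tau$ they and their derivatives are bounded uniformly in $T$, and are $O(e^{-c\beta^2})$ at a fixed distance from the support of the cutoff.

\emph{The third step} is to show that $\phi=O(T^\infty)$ on every $I$. Take $I\Subset I_1\Subset I_2$, let $E(I)=\int_I(\phi+v^2)$, and write $\|\cdot\|_I$ for the norm of $L^2(I)$. Choose the cutoff equal to one near $I$ and supported inside $I_1$. We apply (\ref{quad}) on $I_1$ to $F=w\phi$ and integrate by parts:
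\[
\kappa\tau\int_{I_1}w\phi=\int_{I_1}u\,\im(w\phi'+w'\phi)^++O(T^\infty).
\]
By (\ref{jump}), $\im(w\phi')^+=-\tau wv+O(\tau|\phi'(y+i\tau)|)$. Also $\im(w'\phi)^+=\int_0^\tau\re(w'\phi)'(y+i\eta)\,d\eta$. Since $uv\ge cv^2$ and $|u|\le C|v|$, we find
\beq
E(I)\le CE(I_1)^{1/2}\Big[\|\phi\|_{I_1}+\sup_{0\le\eta\le\tau}\|\phi'(\cdot+i\eta)\|_{I_1}\Big]+O(T^\infty).\label{cacc}
\eeq

Now $\phi''=-K*v$, and $K$ has Fourier transform $\tau\omega/\sinh\tau\omega$. Thus $\phi'(\cdot+i\eta)-\phi'$ is obtained from $v$ by a multiplier of modulus $\tau|e^{-\eta\omega}-1|/|\sinh\tau\omega|\le2\tau$. Both kernels decay exponentially on the scale $T$. Up to $O(T^\infty)$ we therefore have $\|\phi''\|_{I_1}\le\|v\|_{I_2}$ and $\|\phi'(\cdot+i\eta)-\phi'\|_{I_1}\le2\tau\|v\|_{I_2}$. By (\ref{apriori}), $\|\phi\|_{I_1}\le CT^{1/10}E(I_2)^{1/2}$. Finally, the standard interpolation inequality gives $\|\phi'\|_{I_1}\le C(T^{1/20}\|\phi''\|_{I_1}+T^{-1/20}\|\phi\|_{I_1})$. With these bounds (\ref{cacc}) becomes
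\[
E(I)\le CT^{1/20}E(I_2)+O(T^\infty).
\]
Iteration over any fixed number of nested intervals gives $E(I)=O(T^\infty)$. As $\phi$ is nonnegative and uniformly Lipschitz, $\phi=O(T^\infty)$ on $I$. By (\ref{interp}) the same holds for $v$.

\emph{The fourth step} gives the exponential rate: for every $\epsilon>0$ and small $T$,
\beq
\phi(x)\le e^{-\beta(2d(x)-\epsilon)}\quad\text{on }[b,m_*].\label{decay}
\eeq
Let $\Gamma$ be smooth on $[b,m_*]$ and negative at both ends, with $\max|\Gamma'|<2$. Such functions approximate $2d$ uniformly, so it suffices to show that $\phi e^{\beta\Gamma}<1$. Suppose instead that, along a sequence $T\to0$, its maximum is at least one and is attained at $\xi$. By (\ref{apriori}), $\xi$ stays away from the ends. Put $\gamma=\Gamma'(\xi)$ and $A=\phi(\xi)=e^{-\pi\Lambda}$. Then $\Lambda\le C\beta$, and $\Lambda\gg\ln\beta$ by the third step. We will show that $|\gamma|\to2$, which is a contradiction.

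Let $\varphi(t)=\phi(\xi+Tt)$. Maximality and (\ref{interp}) give, for a small fixed $\delta$,
\beq
|\varphi^{(j)}(t+i\eta)|\le\beta^C\big[Ae^{-\gamma t+Ct^2/\beta}\big]^{1-\eta/\pi},\qquad|t|\le\delta\beta,\quad0\le\eta\le3\pi/4,\quad j\le2.\label{local}
\eeq
Let $R=\sqrt{\Lambda\ln\beta}$, so that $\ln\beta\ll R\ll\Lambda$. Define
\[
\theta(t)=e^{\gamma t/2-t^2/R},\qquad\Phi_j(t)=\theta(t)\,\varphi^{(j)}(t+i\pi/2)\,\mathbf 1_{|t|\le\delta\beta}.
\]
Then $|\Phi_j|\le\beta^C\sqrt A\,e^{-t^2/2R}$. Call a function negligible if its $L^2$ norm is $O(T^\infty\sqrt A)$. The part of $\Phi_j$ outside the core $|t|\le R^{3/4}(\ln\beta)^{1/4}=o(R)$ is negligible.

In $\hat\Phi_j(\omega)=\int\Phi_je^{-i\omega t}dt$, shift the contour by $\pm i\pi/4$, with the sign opposite to that of $\omega+\Lambda$. From (\ref{local}),
\[
|\hat\Phi_j(\omega)|\le\sqrt A\Big[e^{CR-\pi|\omega+\Lambda|/4}+\frac{e^{-c\beta^2/R}}{1+|\omega+\Lambda|}\Big],
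\]
where the second term comes from the vertical sides. So $\hat\Phi_j$ is negligible outside a band $|\omega+\Lambda|\le C'R$. This band is disjoint from its reflection. Within it we use integration by parts, which expresses $\hat\Phi_{j+1}$ as $i\omega\hat\Phi_j$ minus the transform of $(\theta'/\theta)\Phi_j$, up to negligible boundary terms. Since $\theta'/\theta$ is bounded on the core, Plancherel's theorem gives
\beq
\int\Phi_0^2\,dt=O(T^\infty A),\qquad\|\Phi_{j+1}+i\Lambda\Phi_j\|\le CR\|\Phi_j\|+O(T^\infty\sqrt A)\quad(j=0,1).\label{mono}
\eeq

Both $\phi$ and $\phi'$ vanish at the points $x_j$. We may therefore apply (\ref{quad}) to $F=\theta^2\varphi$ and to $F=\theta^2\varphi'$, and the end terms are $O(T^\infty A)$. By (\ref{jump}) and the third step, $u'(\xi+Tt)=-(1+o(1))\beta^2\tau^{-1}\im\varphi''(t+i\pi/2)$ uniformly. The ratio $\theta^2(t+i\pi/2)/\theta^2(t)$ is bounded, and it equals $e^{i\pi\gamma/2}+o(1)$ on the core. For $j=0,1$ we obtain
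\begin{align}
X_j:=2\kappa\tau^2T^2\int_{|t|\le\delta\beta}\theta^2\varphi^{(j)}dt
&=2\int\im\Phi_2\,\im\big(e^{i\pi\gamma/2}\Phi_j\big)\,dt+o(\|\Phi_2\|\|\Phi_j\|)+O(T^\infty A)\nonumber\\
&=-\Lambda^{2+j}\|\Phi_0\|^2\Big[\cos\frac{\pi(\gamma-j)}2+o(1)\Big]+O(T^\infty A),\label{two}
\end{align}
where the second line follows from (\ref{mono}).

We have $X_0\ge\beta^{-C}A$, because $\varphi\ge0$, $\varphi(0)=A$ and $|\varphi'|\le\beta^CA$ near zero. Integration by parts then gives $|X_1|\le CX_0$. The case $j=0$ of (\ref{two}) shows that $X_0\le C\Lambda^2\|\Phi_0\|^2$ and that $\cos(\pi\gamma/2)\le o(1)$. Since $\Lambda\to\infty$, the case $j=1$ shows that $\sin(\pi\gamma/2)\to0$. Together these force $|\gamma|\to2$, and (\ref{decay}) is proved.

\emph{The fifth step} is the lower count. We use a Blaschke product as a test function, as is customary in lower bounds for quadrature formulas \cite{Newman}. Let $k_I$ be the number of $x_j$ in $I$, and let $B(z)=\prod_{x_j\in I}\tanh[\beta(z-x_j)/2]$, so that $|B|\le1$ for $|\im z|\le\tau$. Take the cutoff supported inside $I$ and equal to one near an interval $I_1\Subset I$. Equation (\ref{quad}) with $F=wB^2$, together with (\ref{decay}) and (\ref{interp}), gives
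\[
\int_{I_1}B^2\,dx\le e^{-\beta(\min_Id-\epsilon)} .
\]
On the other hand $\int_{\mathbb R}\ln B^2\,dx=-\pi^2Tk_I$. By Jensen's inequality the left side is at least $|I_1|\exp(-\pi^2Tk_I/|I_1|)$. Letting $\epsilon\to0$ and $I_1\uparrow I$, we get
\beq
\liminf_{T\to0}T^2k_I\ge\pi^{-2}|I|\min_Id .\label{lower}
\eeq

\emph{The sixth step} is the upper count, for which we must show that $\phi$ is not smaller than (\ref{decay}) suggests. Consider the product $\phi'W$ on the rectangle $[-a',a']+i[0,\tau]$. The zeros of $\phi'$ cancel the poles at the $x_j$. The only possible singularity is a simple pole at $m$, with residue $-T\zeta\phi''(m)\le0$. On the bottom side $\im(\phi'W)=\kappa\tau\phi'$. On the top side, by (\ref{jump}), it equals $\tau vu'=\tau\cE'$, where $\cE=e^u-1-u\ge0$.

Take the imaginary part of a primitive of $\phi'W/\tau$ and subtract a suitable affine function of $\eta=\im z$. The result is a bounded harmonic function $\cH$ such that, for some real number $c_T$,
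\beq
\cH(x)=\kappa\phi(x)+2\zeta\phi''(m)\mathbf 1_{x>m},\qquad\cH(y+i\tau)=\cE(y),\qquad\tau\partial_\eta\cH=\re(\phi'W)-c_T.\label{H}
\eeq
Its values on both horizontal sides are nonnegative. On the vertical sides $\phi'W$ is uniformly bounded. There $\cH$ differs by $O(1)$ from the linear interpolation of its end values, so $\cH\ge-C$.

Compare $\cH$ with the Poisson integral of $\cE\mathbf 1_{[-a',a']}$ from the top of the infinite strip. The Poisson kernel is
\[
\frac1{2\tau}\,\frac{\sin2\beta\eta}{\cosh2\beta(x-y)+\cos2\beta\eta}\ge\frac{\sin2\beta\eta}{4\tau}\,e^{-2\beta|x-y|}.
\]
For $|x|\le1$ the vertical sides contribute an error of at most $C\sin(2\beta\eta)e^{-2\beta(a'-|x|)}$. The density $\rho^{m_*}$ differs from $1/2$ just to the left of $b$ and just to the right of $m_*$. By (\ref{apriori}), the integral of $\cE$ over any fixed neighborhood of either point stays bounded below. Since $a'>m_*$, the error is of lower order, and for every $\epsilon>0$
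\beq
\cH(x+i\eta)\ge\sin(2\beta\eta)\,e^{-2\beta(d(x)+\epsilon)},\qquad0\le x\le m.\label{harnack}
\eeq

To control $c_T$, fix $y\in[0,m]$ and let $\mathcal M(y)$ be the maximum of $|\phi|$ on the disc $|z-y-i\tau|\le10T^2$. Integrating the last relation of (\ref{H}) downward from the top, and using $\cH(y+i\tau')\ge0$, gives
\[
-c_T\le\beta\cE(y)+\max_{\tau'\le\eta\le\tau}|(\phi'W)(y+i\eta)|\le\beta^C\mathcal M(y)^2 .
\]
For the second inequality we used $\cE\le Cv^2$, $u'=v'e^{-u}$, and the continuation $v(z)=[\phi'(z-i\tau)-\phi'(z+i\tau)]/2i\tau$ of (\ref{jump}). Let $Z$ be the set of phases other than $m$. At $x\in Z$ we have $\cH(x)=0$, so (\ref{harnack}) bounds $\partial_\eta\cH(x)$ from below. Thus
\beq
e^{-2\beta(d(x)+\epsilon)}\le(\phi'W)(x)+\beta^C\mathcal M(y)^2,\qquad x\in Z,\quad y\in[0,m].\label{key}
\eeq
By (\ref{W}), $(\phi'W)(x)$ equals $n_j\phi''(x_j)$ if $x=x_j$, and is zero otherwise. Recall that $n_j\le C/(m-x_j)$. If $m-x_j<T$, Rolle's theorem gives $\phi''(x_j)\le(m-x_j)\max_{[x_j,m]}|\phi'''|$.

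We use (\ref{key}) twice. With $y=x$ and Cauchy's estimates, it shows that $|\phi|\ge e^{-C\beta}$ somewhere in the disc $|z-x|\le5\tau/4$. Since $\phi$ is bounded on the disc of radius $3\tau/2$, Jensen's formula allows at most $C\beta$ zeros within distance $\tau$ of $x$. Hence, with $C$ independent of $\delta$,
\beq
\text{every interval of length $\delta\ge T$ contains at most $C\delta\beta^2$ points of $Z$.}\label{crude}
\eeq

Next take $y=(b+m_*)/2$. By (\ref{decay}) and (\ref{interp}), $\mathcal M(y)^2\le e^{-\beta(\ell-\epsilon)}$. If $I$ does not contain $y$, then $\bar d=\max_Id<\ell/2$, and for small $\epsilon$ the inequality (\ref{key}) gives
\[
\phi''(x)\ge e^{-2\beta(\bar d+2\epsilon)}\quad\text{for all }x\in Z\cap I .
\]
The product $\tilde B(z)=\prod_{x\in Z\cap I}\tanh[\pi(z-x)/8\tau']$ has modulus one on the lines $|\im z|=2\tau'$. By (\ref{crude}), its modulus tends to one at any fixed horizontal distance from $I$. The maximum principle and (\ref{wide}) then give $|\phi|\le C|\tilde B|^2$ near $I$. Let $t_1<\dots<t_n$ be the points of $Z\cap I$ multiplied by $\beta/(1-T)$. Comparing second derivatives at each point, we find
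\beq
\sum_{j\ne i}G(t_i-t_j)\le\beta(\bar d+3\epsilon),\qquad G(t)=\ln\coth\frac{|t|}4,\qquad\int_{\mathbb R}G\,dt=\pi^2.\label{green}
\eeq

The $t_i$ lie in an interval of length $L=\beta|I|/(1-T)$, so $\sum_i(t_{i+l}-t_i)\le lL$. As $G$ is convex and decreasing on $(0,\infty)$, we have $\sum_iG(t_{i+l}-t_i)\ge(n-l)\,G(lL/(n-l))$. Sum this over $1\le l\le\epsilon n$. Since $L\to\infty$, and $L/n\to0$ by (\ref{lower}), comparison with a Riemann sum shows that the left side of (\ref{green}), averaged over $i$, is at least $(1-\epsilon)^2(\pi^2-o(1))\,n/L$. Therefore
\beq
\limsup_{T\to0}T^2\,\#(Z\cap I)\le\pi^{-2}|I|\max_Id .\label{upper}
\eeq
We apply (\ref{lower}) and (\ref{upper}) to a fine partition, and use (\ref{crude}) near $b$, $m_*$ and their midpoint. This gives the limiting density $d(x)/\pi^2$, both for the $x_j$ and for all phases. Its integral is $\ell^2/4\pi^2$, which is (\ref{law}).

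\emph{The last step} is the error at fixed $k$. Let $\sigma_k$ minimize $\cA(m,\cdot)$ among measures with at most $k$ atoms besides $m$. By (\ref{coercive}), $\|\sigma_k\|\le C$ independently of $k$, so $\rho_{\sigma_k}$ is bounded above and below on $[-a,a]$. By (\ref{gap}),
\[
S_k-S\ge D(\rho|\rho_{\sigma_k})\ge c\int_b^{m_*}(\ln\rho-\ln\rho_{\sigma_k})^2\,dy .
\]
Along any subsequence on which the atoms converge, their limits cut $(b,m_*)$ into at most $k+1$ intervals, of lengths $l_i$. Inside each interval $\ln\rho\to-\ln2$ and $(\ln\rho_{\sigma_k})''\to\kappa$, locally uniformly. The squared $L^2$ distance from $\kappa y^2/2$ to the affine functions on an interval of length $l$ is $\kappa^2l^5/720$. The lower limit of $S_k-S$ is thus at least $c\sum_il_i^5\ge c\,\ell^5/(k+1)^4$. This completes the proof of Theorem 3.

\medskip
Two remarks delimit these results. First, the divergence depends on the distribution. For a Gaussian $p$ of any mean and variance, $k(\rho)\le2$ at all $T$ and $\lambda>0$. To see this we use Schoenberg's theorem that convolution with a P\'olya frequency function, such as $K$, does not increase the number of sign changes \cite{Schoenberg}. With $k$ blocks, $\phi$ has at least $k+1$ minima, so $\phi''=-K*v$ changes sign at least $2k$ times. The same then holds for $v$ and $u$, and $u''$ changes sign at least $2k-2$ times. But $(\ln p)''$ is a negative constant. By (\ref{g}), $u''$ is a limit of convolutions of $K$ with measures that are negative except for an atom at $m$, so it changes sign at most twice.

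Second, the examples of Theorem 2 are tuned to the temperature and use a small $\lambda$, while Theorem 3 concerns the family (\ref{family}) at large $\lambda$. We have not determined the fastest growth of $k(\rho)$ that a single density can produce. The constant $1/4\pi^2$ in (\ref{law}) does not depend on $\kappa$ or $a$. This suggests that the same law holds for other analytic densities that are strictly log-convex where the phases accumulate, but we have not proved it.

\end{document}
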